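# Bounded Nonnegative Tensor-Train Rank Characterizes Hidden Markov Models in the Absence of Irrational Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite rank of the generalized Hankel matrix is necessary, but not sufficient, for a stationary finite-alphabet process to have a hidden Markov model (HMM). We show that nonnegative tensor-train decompositions of the finite marginals close this gap, with one exception. If their ranks are bounded, then the process is a deterministic function of a stationary finite Markov chain, unless some product of the matrices of its minimal quasi-realization has eigenvalues $\lambda>0$ and $\lambda e^{i\alpha}$ with $\alpha/\pi$ irrational. Examples show that the exception cannot be dropped, that the third-order probability tensor cannot replace the tensor trains, and that the ranks do not bound the order of the HMM.

## 1. Introduction

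A hidden Markov model (HMM) explains a sequence of symbols by a finite Markov chain that is not observed directly. Its realization theory goes back to Blackwell and Koopmans (1957) and Gilbert (1959). The basic question is which stationary processes admit such an explanation.

The generalized Hankel matrix must have finite rank. Fox and Rubin (1968) and Dharmadhikari and Nadkarni (1970) showed that this is not enough, using a process whose probabilities rotate through an irrational angle. Dharmadhikari (1963) and Heller (1965) characterized HMMs by the existence of an invariant polyhedral cone, but that cone is essentially the model being sought. Anderson (1999) and Vidyasagar (2011) gave sufficient conditions of positivity and mixing type. For a single nonnegative linear recurrence, Soittola (1976) showed that dominant roots decide whether a nonnegative realization exists. With several matrices, eigenvalues alone do not decide the question.

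More recently, Huang et al. (2016) recovered generic HMMs by decomposing a third-order tensor of probabilities. Ohta (2020) showed that for deterministic observations this decomposition may give only a quasi-realization, and illustrated the failure with a variant of the Fox–Rubin process. It is then natural to ask whether some tensor rank of the finite marginals detects HMMs, as the Hankel rank detects quasi-realizations.

In this paper, we show that the nonnegative tensor-train rank does so for every finite-rank process without an irrational rotation of the Fox–Rubin type. A nonnegative tensor train is essentially an HMM whose parameters may change at every step and with the length of the window (Glasser et al., 2019). Thus, apart from irrational rotations, time variation with boundedly many states produces no new stationary processes. No mixing or strict positivity assumption is needed. To our knowledge, this characterization is new.

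The proof turns the tensor trains into a stationary random polyhedral cone. The probability that the cone excludes a vector cannot increase along trajectories. If a modified version of this probability crosses some level in bounded time, a sublevel set gives an invariant polyhedral cone. Otherwise, a closing argument produces a single string whose matrix has an irrational rotation.

Section 2 states the problem. Section 3 introduces random cones and their exclusion sets. Section 4 proves the characterization and gives two examples.

We write $\Sigma=\{1,\dots,d\}$, and $e$ is the all-ones vector. For a string $w=u_1\cdots u_n$ and matrices $A_u$, we put $|w|=n$ and $A_w=A_{u_n}\cdots A_{u_1}$. The dual of a cone $K$ is $K^*$, and $\operatorname{ri}$ denotes relative interior. Statements about random objects hold up to null sets.

## 2. Realization Problem

Let $\{y_t\}$ be a stationary process with values in $\Sigma$, and let $\mathbb P(w)$ be the probability that $y_1\cdots y_{|w|}=w$. An *HMM realization* of order $k$ consists of column-stochastic matrices $Q\in\mathbb R^{k\times k}$ and $O\in\mathbb R^{d\times k}$, and a stationary distribution $b$ of $Q$, such that
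$$
\mathbb P(w)=e^{\mathrm T}G_wb,\qquad G_u=\operatorname{diag}(o_{u1},\dots,o_{uk})\,Q .
$$
The observation is *deterministic* if $O$ has only entries $0$ and $1$.

A *quasi-realization* is a representation $\mathbb P(w)=c^{\mathrm T}A_w\rho$ by real matrices with $c^{\mathrm T}\sum_uA_u=c^{\mathrm T}$ and $\sum_uA_u\rho=\rho$. One exists exactly when the Hankel matrix $(\mathbb P(ww'))_{w,w'}$ has finite rank $r$. The minimal one has dimension $r$ and is unique up to similarity. In it, the vectors $A_w\rho$ with $|w|\le r$ span $\mathbb R^r$, and so do the vectors $A_w^{\mathrm T}c$ (see Vidyasagar, 2011).

The probabilities of the strings of length $n$ form a tensor of order $n$. Its *nonnegative tensor-train rank* $\tau_n$ is the least $k$ for which
$$
\mathbb P(u_1\cdots u_n)=a^{\mathrm T}G_n(u_n)\cdots G_1(u_1)\,b \tag{1}
$$
with nonnegative vectors $a,b\in\mathbb R^k$ and nonnegative matrices $G_t(u)\in\mathbb R^{k\times k}$. No relation is required between different $t$ or different $n$.

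An HMM of order $k$ gives $\tau_n\le k$ for all $n$. In turn, this bound gives $r\le k$, because every finite block of the Hankel matrix is obtained by summing rows and columns of a flattening of (1).

A matrix *has an irrational rotation* if it has eigenvalues $\lambda>0$ and $\lambda e^{i\alpha}$ with $\alpha/\pi\notin\mathbb Q$. A finite-rank process has an irrational rotation if some matrix $A_w$ of its minimal quasi-realization has one. An eigenvalue with irrational argument does not count by itself: it must share its modulus with a positive eigenvalue.

The minimal quasi-realization is a subquotient of any other. Hence irrational rotations are absent if they are absent from some quasi-realization, such as the reduced one in Ohta (2020).

## 3. Invariant Cones and Exclusion Sets

We first recall the criterion of Dharmadhikari (1963) and Heller (1965). It concerns polyhedral cones $K$ satisfying
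$$
\rho\in K\subset\{v:c^{\mathrm T}v\ge0\},\qquad A_uK\subset K\quad(u\in\Sigma). \tag{2}
$$

**Proposition 1.** *If the process has an HMM realization, every quasi-realization admits such a cone. If the minimal quasi-realization admits one, the process has an HMM realization with deterministic observation.*

*Proof.* Given an HMM, let $K$ consist of the vectors $v$ for which some $z\ge0$ satisfies $c^{\mathrm T}A_wv=e^{\mathrm T}G_wz$ for all $w$. This cone is polyhedral and satisfies (2).

Conversely, assume (2) and minimality. For $v\in K$ and every $n$, we have $c^{\mathrm T}v=\sum_{|w|=n}c^{\mathrm T}A_wv$, with nonnegative terms. Thus $c^{\mathrm T}v>0$ unless $v=0$. Arrange generators of $K$ as the columns of a matrix $V$ with $c^{\mathrm T}V=e^{\mathrm T}$, and write $A_uV=VG_u$ and $\rho=Vb$ with $G_u,b\ge0$.

The matrix $\sum_uG_u$ is column-stochastic. Cesàro averaging makes $b$ stationary while preserving $Vb=\rho$. The required chain moves from $(u',j)$ to $(u,i)$ with probability $(G_u)_{ij}$, and its first coordinate is observed. ∎

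A *system* is an invertible measure-preserving transformation of a probability space. We often use the following consequence of Poincaré recurrence.

**(R)** A real measurable function that is monotone along orbits is constant along orbits.

A *random cone* has the form $K(\theta)=\{v:f_i(\theta)^{\mathrm T}v\ge0,\ i=1,\dots,N\}$, with $N$ fixed and the $f_i$ measurable. By Fourier–Motzkin elimination, linear sections and images of random cones are random cones. A *cone process* is a random cone over an ergodic system $(\Theta,\mu,\sigma)$ such that
$$
\rho\in K(\theta)\subset\{v:c^{\mathrm T}v\ge0\},\qquad A_uK(\theta)\subset K(\sigma\theta)\quad(u\in\Sigma). \tag{3}
$$

**Proposition 2.** *If $\sup_n\tau_n<\infty$, the minimal quasi-realization admits a cone process.*

*Proof.* Let $\tau_n\le k$ for all $n$, and fix a decomposition (1). For $0\le t\le n$, let $K_t$ consist of the vectors $v$ for which some $z\ge0$ satisfies
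$$
c^{\mathrm T}A_{u_n}\cdots A_{u_{t+1}}v=a^{\mathrm T}G_n(u_n)\cdots G_{t+1}(u_{t+1})z
$$
for all $u_{t+1},\dots,u_n$. Clearly $A_uK_t\subset K_{t+1}$. Summing (1) over the first $t$ symbols gives $\rho\in K_t$. Summing the displayed equations gives $c^{\mathrm T}v\ge0$ on $K_t$.

For $t\ge r$, the cone $K_t$ therefore contains the full-dimensional cone $K^0$ generated by $\{A_w\rho:|w|\le r\}$. It is a projection of a cone defined by equations and $k$ inequalities, so it has at most $N=2^k$ facets. Describe it by $N$ unit normals, allowing repetitions.

The conditions
$$
K^0\subset K_t\subset\{v:c^{\mathrm T}v\ge0\},\qquad A_uK_t\subset K_{t+1}
$$
are closed in the normals. This is clear for the first inclusion, which also makes the limit cone the closure of the vectors satisfying all its inequalities strictly. Each such vector eventually belongs to the approximating cones, so the other inclusions pass to the limit.

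Let $\Theta$ be the set of two-sided sequences of $N$-tuples of unit normals satisfying these conditions. It is compact and shift-invariant. It is nonempty, as we see by centering the finite sequences at $\lfloor n/2\rfloor$ and taking a subsequential limit. Choose an ergodic shift-invariant probability measure on $\Theta$, and let $K(\theta)$ be the cone at time zero. ∎

Fix a cone process in $\mathbb R^r$. The *exclusion set* of a vector $v$ is
$$
Z(v)=\{\theta:v\notin K(\theta)\}.
$$
By (3), $Z(A_uv)\subset\sigma Z(v)$.

Call $P\subset\Theta$ *periodic* if $\sigma^qP=P$ for some $q\ge1$. In that case $\sum_{j<q}1_{\sigma^jP}$ is constant by ergodicity, so $\mu(P)$ is a multiple of $1/q$. Let $\mathcal R$ be the sigma-field generated by the periodic sets, and define
$$
\delta_Z=\mathbb E[1_Z\mid\mathcal R],\qquad
\Psi(Z)=\int\min\{1,2r\delta_Z\}\,d\mu .
$$
We abbreviate $\Psi(Z(v))$ to $\Psi(v)$. The definitions give
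$$
\Psi(A_uv)\le\Psi(v),\qquad
|\Psi(Z)-\Psi(Z')|\le2r\,\mu(Z\triangle Z'). \tag{4}
$$
Moreover, $\Psi(\rho)=0$. If $\Psi(v)<1$, then $v\in K(\theta)$ with positive probability, so $c^{\mathrm T}v\ge0$.

Call $Z$ *tame* if there is a periodic set $P$ such that $\delta_Z=0$ on $P$ and $\delta_Z\ge1/(2r)$ off $P$. Periodic sets and finite unions of tame sets are tame. For a tame set, $\Psi(Z)=1-\mu(P)$ is rational.

**Proposition 3.** *For any random cone and any $\varepsilon>0$, there is a finite arrangement of linear hyperplanes such that $\mu(Z(v)\triangle Z(v'))\le\varepsilon$ whenever $v,v'$ lie in the same relatively open cell.*

*Proof.* The sets $Z(v)\triangle Z(v')$ are Boolean combinations of $2N$ half-space conditions on $(f_1,\dots,f_N)$, so they form a class of finite VC dimension. For such a class, empirical measures converge uniformly (Vapnik and Chervonenkis, 1971). Hence some finite set $\{\theta_j\}$ meets every member of measure greater than $\varepsilon$. Take the hyperplanes defining the cones $K(\theta_j)$. If $v,v'$ share a cell, no $\theta_j$ belongs to $Z(v)\triangle Z(v')$. ∎

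Call a random subspace *discrete* if it takes countably many values. The next proposition is a form of the device of minimal subspaces of positive mass, familiar from Furstenberg (1963).

**Proposition 4.** *Every random vector $x$ in a finite-dimensional space lies in a discrete random subspace $[x]$ such that, for every discrete random subspace $L$,*
$$
x\in L\ \Longrightarrow\ [x]\subset L\quad\text{almost surely}. \tag{5}
$$

*Proof.* Take a sequence of discrete subspaces containing $x$ whose expected dimensions approach the infimum, and let $[x]$ be their intersection. At each point the intersection is reached after finitely many terms, so it is discrete. Replacing $[x]$ by $[x]\cap L$ on the event $\{x\in L\}$ cannot lower its expected dimension. This proves (5). ∎

The subspace $[x]$ is unique, so $[x\circ T]=[x]\circ T$ for any system $T$. By Fubini's theorem, (5) also holds when $L$ ranges over a countable list of subspaces depending on a parameter $\theta$ independent of $x$.

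## 4. Tensor-Train Decomposition

This section removes the time dependence from the cones of Proposition 2. We treat the repetition of one string first, then stationary sequences of strings, and finally arbitrary long strings.

In the first two subsections, $(\Theta,\mu,\sigma)$ is ergodic, $P\subset\Theta$ is periodic, and $K(\theta)$, $\theta\in P$, is a random cone in a nonzero space $W$ of dimension at most $r$. There we write $Z(v)=\{\theta\in P:v\notin K(\theta)\}$.

### 4.1 Exclusion along a periodic string

**Proposition 5.** *Let $h\in GL(W)$, $x\in W$ and $\ell\ge1$ satisfy $\sigma^\ell P=P$ and*
$$
Z(h^jx)=\sigma^{j\ell}Z(x)\qquad(j\ge0). \tag{6}
$$
*Suppose that no power of $h$ has an irrational rotation, or that every eigenvalue of $\sigma$ on $L^2(\mu)$ is a root of unity. Then $Z(x)$ is tame.*

*Proof.* Let $\zeta$ be the tuple of numbers $\lambda/|\lambda|$, where $\lambda$ runs over the eigenvalues of $h$. Let $\mathbb T$ be the closed group generated by $\zeta$. Replacing $(h,\ell)$ by $(h^m,m\ell)$, we may assume that $\mathbb T$ is connected. Then every $\zeta^q$, $q\ge1$, generates a dense subgroup of $\mathbb T$, and every eigenvalue whose argument lies in $\pi\mathbb Q$ is positive.

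For each normal $f$ of $K(\theta)$, the sequence $f^{\mathrm T}h^jx$ either vanishes identically or has the form
$$
j^aR^j\bigl(\beta(\zeta^j)+o(1)\bigr).
$$
Here $\beta$ is a nonzero real trigonometric polynomial on $\mathbb T$. It involves at most $r$ characters, coming from the eigenvalues of modulus $R$, and its zero set has Haar measure zero.

By equidistribution, the set $\{j:h^jx\notin K(\theta)\}$ has the same density $\delta(\theta)$ along the multiples of every $q$. This density is the Haar measure of the union of the sets $\{\beta<0\}$ over the normals of $K(\theta)$. Put $\delta=0$ off $P$.

By (6), $h^jx\notin K(\theta)$ exactly when $\sigma^{-j\ell}\theta\in Z(x)$. The ergodic theorem therefore identifies $\delta$ with the conditional expectation of $1_{Z(x)}$ on the $\sigma^{q\ell}$-invariant sets, for every $q$. Hence $\delta_{Z(x)}=\delta$, and $\{\delta=0\}$ is periodic. It remains to bound the nonzero values of $\delta$.

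Under the first hypothesis, each $\beta$ is constant or has mean zero, according as $R$ is or is not an eigenvalue. Every Fourier coefficient is bounded by $\|\beta\|_1$, so $\|\beta\|_\infty\le r\|\beta\|_1$. If the mean is zero, the negative part has integral $\|\beta\|_1/2$, and $\{\beta<0\}$ has measure at least $1/(2r)$. Thus $\delta$ is zero or at least $1/(2r)$.

Under the second hypothesis, note that (6) and Proposition 3 make the forward orbit of $1_{Z(x)}$ precompact in $L^2(\mu)$. Such a function lies in the closed span of the eigenfunctions (see Furstenberg, 1981). These are all $\mathcal R$-measurable, so $\delta=1_{Z(x)}$. ∎

### 4.2 Reduction to a periodic string

**Proposition 6.** *Let $(\Omega,\nu,T)$ be a system. Let $g(\xi)\in GL(W)$, $\ell(\xi)\in\{1,2,\dots\}$ and $x(\xi)\in W$ be measurable, and assume the following.*

*(a) $\sigma^{\ell(\xi)}P=P$, $\ g(\xi)K(\theta)\subset K(\sigma^{\ell(\xi)}\theta)$, and $g(\xi)x(\xi)=x(T\xi)$.*

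*(b) Each fixed proper subspace contains $x$ with probability zero.*

*(c) $K(\theta)$ has nonempty interior, and each fixed line through the origin lies in $K(\theta)$ with probability zero.*

*Put $g_n(\xi)=g(T^{n-1}\xi)\cdots g(\xi)$. For almost every $\xi$, either $Z(x(\xi))=P$, or (6) holds for some $n\ge1$ with $x=x(\xi)$, $h=g_n(\xi)$ and $\ell=\sum_{j<n}\ell(T^j\xi)$.*

*Proof.* By (a) and (R), the number $\eta(\xi)=\mu\{\theta\in P:x(\xi)\in K(\theta)\}$ is $T$-invariant. We restrict to the event $\eta>0$.

*Step 1: nonexpanding norms.* Define
$$
B(\xi)=\operatorname{conv}\bigl\{v:\ \mu\{\theta\in P:x(\xi)+v\in K(\theta),\ x(\xi)-v\in K(\theta)\}\ge\eta(\xi)/2\bigr\}.
$$
By (b), $x(\xi)$ almost surely avoids the boundary of $K(\theta)$, so $B(\xi)$ contains a neighborhood of zero.

The set inside the convex hull is closed by Fatou's lemma. If it were unbounded, the same lemma would give a limiting unit direction $v$ with $\pm v\in K(\theta)$ on a set of measure at least $\eta/2$, contrary to (c). Thus $B(\xi)$ is the unit ball of a norm $\|\cdot\|_\xi$. Also,
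$$
g(\xi)B(\xi)\subset B(T\xi),\qquad x(\xi)\in B(\xi).
$$

*Step 2: a splitting.* We construct a random analogue of the splitting of de Leeuw and Glicksberg (1961). The seminorms
$$
|v|_\xi=\lim_n\|g_n(\xi)v\|_{T^n\xi}
$$
are preserved by $g$. Let $N(\xi)$ be the kernel of $|\cdot|_\xi$. The operator norm $\varepsilon_n(\xi)$ of $g_n(\xi)$ on $N(\xi)$ tends to zero.

Let $\bar B(\xi)$ be the image of $B(\xi)$ in $W/N(\xi)$. Its volume, relative to the unit ball of $|\cdot|_\xi$, is nondecreasing along orbits. By (R), $g$ maps $\bar B(\xi)$ onto $\bar B(T\xi)$. Consequently, the decreasing intersection of compact sets
$$
B_\infty(\xi)=\bigcap_n g_n(T^{-n}\xi)B(T^{-n}\xi)
$$
projects onto $\bar B(\xi)$. It is symmetric and convex, contains $x(\xi)$, and is mapped by $g$ onto $B_\infty(T\xi)$.

The radius of $B_\infty\cap N$ at $T^n\xi$ is at most $\varepsilon_n(\xi)$, so it is zero by recurrence. With $C(\xi)=\operatorname{span}B_\infty(\xi)$, we obtain
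$$
W=C(\xi)\oplus N(\xi).
$$
Let $\Pi(\xi)$ be the projection onto $C(\xi)$ along $N(\xi)$. Then $\Pi(T\xi)g(\xi)=g(\xi)\Pi(\xi)$ and $\Pi x=x$, and $g$ is an isometry between the normed spaces $(C,|\cdot|)$.

*Step 3: the projection preserves the cones.* The map $S(\xi,\theta)=(T\xi,\sigma^{\ell(\xi)}\theta)$ is invertible and preserves $\nu\times\mu$ on $\Omega\times P$. Put $J(\xi,\theta)=\Pi(\xi)K(\theta)$. This is a full-dimensional polyhedral cone in $C(\xi)$, and $gJ\subset J\circ S$. Applying (R) to the fraction of the unit ball of $C(\xi)$ occupied by $J$ gives
$$
gJ=J\circ S. \tag{7}
$$

There is a finite measurable $M(\xi,\theta)$ such that every $v\in J$ has a preimage $z\in K(\theta)$ under $\Pi$ with $\|z-v\|_\xi\le M|v|_\xi$. Indeed, $v$ is a nonnegative combination of linearly independent images of generators of $K(\theta)$, and there are finitely many such families.

Given $v\in J(\xi,\theta)$, pull it back $n$ steps using (7), choose such a preimage, and push that preimage forward. The result lies in $K(\theta)$, within distance
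$$
\varepsilon_n(T^{-n}\xi)\,M(S^{-n}(\xi,\theta))\,|v|_\xi
$$
of $v$. The coefficient has the same law as $\varepsilon_nM$, so it tends to zero almost surely along a subsequence. Hence
$$
\Pi(\xi)K(\theta)\subset K(\theta). \tag{8}
$$

*Step 4: faces that depend only countably on $\xi$.* The cone $K^*(\theta)$ is pointed by (c). By (8),
$$
J^*:=\Pi^{\mathrm T}K^*=\{f\in K^*:\Pi^{\mathrm T}f=f\},
$$
and restriction to $C$ identifies this cone with the dual of $J$.

Let $f_0$ generate an extreme ray of $J^*$, and let $F(f_0)$ be the smallest face of $K^*$ containing it. If $f\in F(f_0)$, then $af_0-f\in K^*$ for some $a>0$. Applying $\Pi^{\mathrm T}$ and using extremality gives $\Pi^{\mathrm T}f\in\mathbb R_{\ge0}f_0$. If $f\in\operatorname{ri}F(f_0)$, then also $f-a'f_0\in F(f_0)$ for some $a'>0$. Thus
$$
\Pi^{\mathrm T}\operatorname{ri}F(f_0)\subset\mathbb R_{>0}f_0. \tag{9}
$$

The faces $F(f_0)$ are exactly the faces $F$ of $K^*$ that are minimal subject to
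$$
\{0\}\ne\Pi^{\mathrm T}\operatorname{span}F\subset\operatorname{span}F. \tag{10}
$$
To see this, note that each $F(f_0)$ satisfies (10) and meets $J^*$ only in the ray of $f_0$. Conversely, if $F$ satisfies (10), then $F\cap J^*=\Pi^{\mathrm T}F$ is a nonzero face of $J^*$, so it contains an extreme ray.

Whether (10) holds depends only on the membership of $\Pi(\xi)$ in two subspaces of $\operatorname{End}(W)$ determined by $F$. Apply Proposition 4 to the random vector $\Pi$. Since $\xi$ and $\theta$ are independent, the family of faces $F(f_0)$ depends only on $\theta$ and on the discrete subspace $[\Pi](\xi)$.

*Step 5: closing the orbit.* By recurrence, almost every $\xi$ has an $n\ge1$ with $[\Pi](T^n\xi)=[\Pi](\xi)$. Fix such $\xi$ and $n$, and take $h,\ell$ as in the statement. Let $\mathcal F(\theta)$ be the family of faces from Step 4, which is the same at $\xi$ and at $T^n\xi$.

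Let $F=F(f_0)\in\mathcal F(\theta)$. By (7), $f_0=h^{\mathrm T}f_0'$ for an extreme generator $f_0'$ of $J^*(T^n\xi,\sigma^\ell\theta)$. Put $F'=F(f_0')\in\mathcal F(\sigma^\ell\theta)$.

For $f\in\operatorname{ri}F'$, both $af_0'-f$ and $f-a'f_0'$ lie in $K^*(\sigma^\ell\theta)$ for suitable $a,a'>0$. Since $h^{\mathrm T}K^*(\sigma^\ell\theta)\subset K^*(\theta)$, it follows that
$$
h^{\mathrm T}\operatorname{ri}F'\subset\operatorname{ri}F .
$$
The same family $\mathcal F$ occurs on both sides, so we can iterate. For almost every $\theta$ and every $j$, there is $F_j\in\mathcal F(\sigma^{j\ell}\theta)$ with
$$
(h^{\mathrm T})^j\operatorname{ri}F_j\subset\operatorname{ri}F .
$$

Now suppose that $x=x(\xi)\notin K(\theta)$. By (8), $x\in C\setminus J$, so we can choose $f_0$ with $f_0^{\mathrm T}x<0$. By (9) and $\Pi x=x$, every element of $\operatorname{ri}F$ is negative on $x$. Every element of $\operatorname{ri}F_j$ is therefore negative on $h^jx$, and $h^jx\notin K(\sigma^{j\ell}\theta)$. This proves one inclusion in (6). The other follows from (a). ∎

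### 4.3 Reduction to a time-invariant cone

The next theorem holds for arbitrary real matrices $A_u$ and vectors $\rho,c$.

**Theorem 7.** *Suppose that a cone process (3) exists. If no $A_w$ has an irrational rotation, or if every eigenvalue of $\sigma$ is a root of unity, then some polyhedral cone satisfies (2).*

*Proof.* Put $s=1/\sqrt2$. We claim that for some $n\ge4$,
$$
\Psi(v)\le s+1/n,\quad |w|=n
\quad\Longrightarrow\quad
\Psi(A_wv)\le s-1/n. \tag{11}
$$

*Step 1: the claim suffices.* Apply Proposition 3 with $\varepsilon=1/(rn)$. Let $U$ be the union of the cells meeting $\{\Psi\le s-1/n\}$. By (4), $\Psi\le s+1/n<1$ on $U$. Thus $\rho\in U$, $A_wU\subset U$ for $|w|=n$, and $c^{\mathrm T}A_wv\ge0$ for all $v\in U$ and all $w$.

The closures of these finitely many cells generate a polyhedral cone $D$ with the same three properties. The cone $\sum_{|w|<n}A_wD$ satisfies (2).

*Step 2: a stationary limit of counterexamples.* Suppose (11) fails for every $n\ge4$. For each $n$, we obtain symbols $u(n,t)$ and vectors satisfying
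$$
v(n,t+1)=A_{u(n,t)}v(n,t),\qquad
|\Psi(v(n,t))-s|\le1/n\qquad(0\le t<n).
$$
We pass to a limit as in the correspondence principle of Furstenberg (1981). Let $\Omega$ be the compact space of ultrafilters on $\{(n,t):n\ge4,\ 0\le t<n\}$. The map $(n,t)\mapsto(n,t+1\bmod n)$ extends to a homeomorphism $T$ of $\Omega$. Let $\nu$ be a weak-* cluster point of the uniform measures on the cycles as $n\to\infty$. It is $T$-invariant.

Along almost every ultrafilter $\xi$, we have $n\to\infty$ and $t\ne n-1$, and hence
$$
\lim_\xi\Psi(v(n,t))=s. \tag{12}
$$
The symbol $u(\xi)$ and the residues of $t$ modulo any fixed integer are defined as limits along $\xi$. Write $A(\xi)=A_{u(\xi)}$.

*Step 3: separating the scales.* We define discrete subspaces $\{0\}=H_0\subset H_1\subset\dots\subset H_r$ on $\Omega$. Given $H_{i-1}$, project $v(n,t)$ orthogonally onto $H_{i-1}(\xi)^\perp$, and normalize the result unless it is zero. Let $x_i(\xi)$ be the limit along $\xi$, and put
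$$
H_i=H_{i-1}+[x_i].
$$
The vector $x_i$ is measurable, being continuous on each level set of $H_{i-1}$. We show by induction that
$$
Ax_i\in\mathbb R_{>0}(x_i\circ T)+H_{i-1}\circ T,\qquad
AH_i+H_{i-1}\circ T=H_i\circ T. \tag{13}
$$

Assume $AH_{i-1}\subset H_{i-1}\circ T$. Taking limits gives the first relation, except possibly on the event that $x_i\ne0$ and $Ax_i\in H_{i-1}\circ T$.

To exclude this event, let $m(\xi)$ be the least dimension of a subspace of $\mathbb R^r/H_{i-1}(\xi)$ containing the class of $v(n,t)$ for a set of indices belonging to $\xi$. Such a subspace contains the class of $x_i(\xi)$, and its image under $A(\xi)$ is admissible for $T\xi$. Hence $m(T\xi)\le m(\xi)$, strictly on the exceptional event. Almost every orbit visits that event at most $r$ times, so it is null by recurrence.

The first relation gives $x_i\in A^{-1}(H_i\circ T)$, where $A^{-1}$ denotes preimage, and $x_i\circ T\in AH_i+H_{i-1}\circ T$. Both subspaces are discrete, so Proposition 4 gives the second relation.

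By (13), $A$ maps $H_i/H_{i-1}$ onto $(H_i/H_{i-1})\circ T$. Applying (R) to the dimension shows that this map is bijective.

*Step 4: the limiting exclusion set.* Put
$$
Z_H(v)=\{\theta:v\notin K(\theta)+H\},\qquad
Z_i(\xi)=Z_{H_{i-1}(\xi)}(x_i(\xi)).
$$
Fix a typical $\xi$ with $x_i\ne0$, and write $K'=K(\theta)+H_{i-1}$.

If $x_i\notin K'$, all nearby vectors are outside $K'$. If $x_i\in K'$, let $E$ be the span of the smallest face of $K'$ containing $x_i$. Near $x_i$, the cone $K'$ agrees with its tangent cone $K'+\mathbb Rx_i=K'+E$. Proposition 4 gives $H_i\subset E$ for almost every $\theta$, so this tangent cone is $K(\theta)+H_i$.

The size of the neighborhood depends on $\theta$, but it is bounded below outside a set of arbitrarily small measure. Therefore
$$
\lim_\xi\mu\Bigl(Z_{H_{i-1}}(v(n,t))\ \triangle\ \bigl(Z_i\cup Z_{H_i}(v(n,t))\bigr)\Bigr)=0.
$$
This also holds if $x_i=0$, since then $v(n,t)\in H_{i-1}$ along $\xi$. The dimension increases whenever $x_i\ne0$, so $v(n,t)\in H_r$ along $\xi$. Combining these limits with (4) and (12), we obtain
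$$
\Psi(Z_1\cup\dots\cup Z_r)=s. \tag{14}
$$

*Step 5: every $Z_i$ is tame.* Fix $i$ and a value $(H',H)$ taken by $(H_{i-1},H_i)$ on an event $\Omega_0$ of positive measure. If $H=H'$, then $Z_i$ is empty there. Otherwise, put $W=H/H'$, and let $K_W(\theta)$ be the image of $K(\theta)\cap H$ in $W$.

On $\Omega_0$, the set $Z_i$ is the exclusion set of the class of $x_i$ for $K_W$. By Proposition 4, that class avoids each proper subspace of $W$ almost surely. A string read between two visits to $\Omega_0$ induces some $g\in GL(W)$. If its length is $\ell$, then
$$
gK_W(\theta)\subset K_W(\sigma^\ell\theta).
$$

Let $\Theta_1$ be the set where $K_W$ has nonempty interior. Since $\sigma^\ell\Theta_1\subset\Theta_1$, it is periodic. Its complement is contained in $Z_i$ for almost every $\xi\in\Omega_0$.

Let $L(\theta)$ be the largest discrete subspace contained in $K_W(\theta)$. It exists by Proposition 4: it is the annihilator of $\sum_j[f_j]$, where the $f_j$ define $K_W$. Maximality gives $gL(\theta)\subset L(\sigma^\ell\theta)$, and (R) gives equality.

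Thus $\sigma^\ell$ permutes the level sets of $L$ of positive measure. Each orbit of level sets is finite, and its union is $\sigma^\ell$-invariant, so has measure at least $1/\ell$. There are therefore finitely many level sets, all periodic. Let $q$ be a common period of these sets and of $\Theta_1$.

It suffices to show that $Z_i\cap P$ is tame for each $P=\Theta_1\cap\{L=L_0\}$ of positive measure. If $L_0=W$, this intersection is empty. Otherwise, divide $\Omega_0$ according to the residue of $t$ modulo $q$, and take the first-return system on each part of positive measure. All return lengths are multiples of $q$, so the returns preserve $P$ and $L_0$.

Pass to $W/L_0$, and rescale the return maps by positive numbers so that they carry $x_i$ to its value at the next return. Conditions (a) and (b) of Proposition 6 then hold. Condition (c) follows from the definition of $\Theta_1$ and the maximality of $L$.

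Hence either $Z_i\cap P=P$, or (6) holds with $h$ a positive multiple of a map induced by some $A_w$ on a subquotient. In the second case, an irrational rotation of a power of $h$ would be one of a power of $A_w$. Proposition 5 therefore applies under either hypothesis of the theorem, and $Z_i\cap P$ is tame.

It follows that $Z_1\cup\dots\cup Z_r$ is tame. The left side of (14) is then rational, whereas $s$ is not. This proves (11). ∎

**Theorem 8.** *A stationary finite-alphabet process with $\sup_n\tau_n<\infty$ has an HMM realization with deterministic observation, or has an irrational rotation. Consequently, a finite-rank process without an irrational rotation has an HMM realization if and only if $\sup_n\tau_n<\infty$.*

*Proof.* Boundedness of $\tau_n$ gives finite rank, and Proposition 2 gives a cone process. If there is no irrational rotation, Theorem 7 and Proposition 1 give the realization. The converse was noted in Section 2. ∎

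The second hypothesis of Theorem 7 gives a statement with no condition on the matrices $A_w$. A *modulated realization* over an ergodic system $(\Theta,\mu,\sigma)$ consists of measurable nonnegative $G(\theta,u)\in\mathbb R^{k\times k}$ and $b(\theta)\in\mathbb R^k$ such that, for almost every $\theta$ and all strings,
$$
\mathbb P(u_1\cdots u_n)=e^{\mathrm T}G(\sigma^{n-1}\theta,u_n)\cdots G(\theta,u_1)\,b(\theta).
$$

**Theorem 9.** *A stationary finite-alphabet process has an HMM realization if and only if it has a modulated realization over an ergodic system whose eigenvalues are all roots of unity. In particular, weakly mixing modulation produces only HMMs.*

*Proof.* An HMM is a modulated realization over one point. Conversely, a modulated realization gives $\tau_n\le k$, and hence finite rank. Write $G_w(\theta)$ for the matrix product above. In the minimal quasi-realization, put
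$$
K(\theta)=\{v:\ \text{some }z\ge0\text{ satisfies }c^{\mathrm T}A_wv=e^{\mathrm T}G_w(\theta)z\text{ for all }w\}.
$$
The equations define a measurable subspace of pairs $(v,z)$, so this is a random cone. It satisfies (3). Apply Theorem 7 and Proposition 1. ∎

### 4.4 Examples

Both examples use a renewal construction. Let $F(w)=f^{\mathrm T}B_wv$ be positive for all strings over an alphabet that does not contain the marker $0$. Choose $\kappa>0$ with $\kappa\sum_u\|B_u\|<1$. Concatenate independent blocks $w0$ with probabilities $\gamma\kappa^{|w|}F(w)$, where $\gamma$ is a normalizing constant. The stationary version has the quasi-realization
$$
A_u=\kappa B_u,\qquad A_0=\gamma vf^{\mathrm T},\qquad
c^{\mathrm T}=\gamma\sum_w\kappa^{|w|}f^{\mathrm T}B_w,\qquad
\rho\propto\sum_w\kappa^{|w|}B_wv .
$$

**The exception is necessary.** Following the idea of Fox and Rubin, take one letter $1$ and $F(1^n)=2+\cos n\alpha$. Here $B_1=1\oplus R_\alpha$ with $R_\alpha$ a planar rotation, $v=(1,1,0)^{\mathrm T}$, and $f=(2,1,0)^{\mathrm T}$.

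Circumscribe an equilateral triangle about the unit disk, and let $K_t$ be the cone over its rotation through $t\alpha$. The vertices have norm $2$, so every $f^{\mathrm T}B_1^n$ is nonnegative on $K_t$. Every $B_1^nv$ lies in $K_t$. Thus $\rho\in K_t$, $c\in K_t^*$, and $A_uK_t\subset K_{t+1}$. Using the three generators of $K_t$ as a basis at time $t$ gives $\tau_n\le3$.

In an HMM of order $k$, the sequence $\mathbb P(01^n0)\propto\kappa^n(2+\cos n\alpha)$ has the form $a^{\mathrm T}G^nb$ with nonnegative data of size $k$. After deleting the states that never contribute, $G$ has spectral radius $\kappa$ and eigenvalue $\kappa e^{i\alpha}$. By the Perron–Frobenius theorem, $e^{i\alpha}$ is a root of unity of order at most $k$.

Hence no HMM exists when $\alpha/\pi$ is irrational. For $\alpha=2\pi/m$, Theorem 8 gives an HMM, but its order is at least $m$. The order is therefore not bounded by any function of $\sup_n\tau_n$.

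**The third-order tensor is not enough.** Put $p=(1,1,1,1)^{\mathrm T}$, $q=(1,-1,-1,2)^{\mathrm T}$, and
$$
D_1=\operatorname{diag}(1,\tfrac14,1,\tfrac12),\qquad
D_2=\operatorname{diag}(1,1,\tfrac14,\tfrac12),\qquad
D_3=pq^{\mathrm T}.
$$
Then
$$
q^{\mathrm T}D_2^jD_1^ip=1-(2^{-i}-2^{-j})^2\in(0,1]. \tag{15}
$$
Consequently, $D_wp\in[0,1]^4$, $q^{\mathrm T}D_wp\le1$, and $\|D_w^{\mathrm T}q\|_1\le5$ for every $w$. Apply the renewal construction with $B_u=1\oplus D_u$, $v=(1,p)$, and $f=(5,-q)$. All products $A_w$ have real eigenvalues, so there is no irrational rotation.

Every $A_w\rho$ lies in the cone over $[0,1]^4$, and every $c^{\mathrm T}A_w$ is nonnegative on this cone. The Hankel matrix thus has nonnegative rank at most $16$. Summing over the four values of the present symbol, the past–present–future tensor of Huang et al. and Ohta has nonnegative rank at most $64$ for every window.

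Suppose that the process had an HMM realization, and take the cone $K$ of Proposition 1. The polyhedron $X=\{z:(1,z)\in K\}$ contains $p$, is invariant under each $D_u$, and satisfies $q^{\mathrm T}z\le5$. Let $a\in[1,5]$ be the largest number with $ap\in X$.

Since $D_3D_2^jz=(q^{\mathrm T}D_2^jz)p$, the inequality $q^{\mathrm T}D_2^jz\le a$ is valid on $X$ for every $j$. By (15), the point $aD_1^ip\in X$ attains equality exactly when $i=j$. Thus $X$ has infinitely many faces, a contradiction. The process has no HMM realization, and Theorem 8 shows that its ranks $\tau_n$ are unbounded.

## 5. Conclusion

For finite-rank stationary processes without an irrational rotation, an HMM realization exists exactly when the nonnegative tensor-train ranks of the marginals are bounded. The nonnegative rank of the third-order tensor does not have this property, even when all products have real eigenvalues. The theorem concerns existence and does not determine the minimum order. It remains open whether every process with bounded $\tau_n$ has a realization modulated by a rotation of a torus.

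## References

Anderson, B.D.O. (1999). The realization problem for hidden Markov models. *Math. Control Signals Systems*, 12, 80–120.

Blackwell, D. and Koopmans, L. (1957). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 28, 1011–1015.

de Leeuw, K. and Glicksberg, I. (1961). Applications of almost periodic compactifications. *Acta Math.*, 105, 63–97.

Dharmadhikari, S.W. (1963). Sufficient conditions for a stationary process to be a function of a finite Markov chain. *Ann. Math. Statist.*, 34, 1033–1041.

Dharmadhikari, S.W. and Nadkarni, M.G. (1970). Some regular and non-regular functions of finite Markov chains. *Ann. Math. Statist.*, 41, 207–213.

Fox, M. and Rubin, H. (1968). Functions of processes with Markovian states. *Ann. Math. Statist.*, 39, 938–946.

Furstenberg, H. (1963). Noncommuting random products. *Trans. Amer. Math. Soc.*, 108, 377–428.

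Furstenberg, H. (1981). *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press.

Gilbert, E.J. (1959). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*, 30, 688–697.

Glasser, I., Sweke, R., Pancotti, N., Eisert, J., and Cirac, J.I. (2019). Expressive power of tensor-network factorizations for probabilistic modeling, with applications from hidden Markov models to quantum machine learning. arXiv:1907.03741.

Heller, A. (1965). On stochastic processes derived from Markov chains. *Ann. Math. Statist.*, 36, 1286–1291.

Huang, Q., Ge, R., Kakade, S., and Dahleh, M. (2016). Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Process.*, 64, 1896–1904.

Ohta, Y. (2020). On the realization of hidden Markov models and tensor decomposition. arXiv:2008.11487.

Soittola, M. (1976). Positive rational sequences. *Theoret. Comput. Sci.*, 2, 317–322.

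Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16, 264–280.

Vidyasagar, M. (2011). The complete realization problem for hidden Markov models: a survey and some new results. *Math. Control Signals Systems*, 23, 1–65.
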